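# Criticality approaches a square-root limit on dynamic range in large dendritic trees with nearly stereotyped spikes

Claude

*Autonomous unpublished manuscript*

**Abstract.** An active dendritic arbor can be viewed as an excitable medium, and simulations by Gollo, Kinouchi and Copelli suggest that its dynamic range peaks where self-sustained activity sets in. Here we study the homogeneous version of their automaton rigorously. The tree has branching number $k$ and $N\to\infty$ branchlets, and is observed for a time much longer than its depth but of size $N^{o(1)}$. For variable spike duration, we prove that activity dies out in time $O(\log N)$ below one explicit coupling and lasts for time $\exp(N^{1-o(1)})$ above another. Outside the interval between these couplings, the dynamic range is at most $(5+o(1))\log_{10}N$ decibels. As the variability tends to zero, both couplings converge to $k^{-1/2}$. In this limit, and with small cutoffs in the definition of dynamic range, the bound is approached as the coupling increases to $k^{-1/2}$. With such cutoffs, strictly stereotyped spikes exceed the bound, by a factor approaching two at strong coupling.

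---

Excitable networks can code stimuli spread over many decades, and this ability is often greatest at a phase transition [1,2]. Gollo, Kinouchi and Copelli brought the idea inside the neuron by modeling a dendritic arbor as a tree of excitable branchlets [3–5]. When all spikes last exactly one time step, the tree cannot sustain activity. When their duration is random, waves can be reflected, and simulations show an active phase with a peak of dynamic range at its boundary [5].

The evidence for this picture comes from small trees and uncontrolled mean-field approximations. Does the transition persist in large arbors? How much dynamic range can criticality provide? Does the critical response follow a Stevens power law?

The closest rigorous theory concerns the contact process, as anticipated in Ref. [4]. On a tree that process has two thresholds [6], and the upper one is tied to a spatial decay rate $k^{-1/2}$ [7]. On finite trees, the upper threshold separates logarithmic from exponential lifetimes [8–10]. These results rely on monotonicity, which refractoriness destroys: an extra wave can annihilate one that would have reached the soma. For the related SIRS epidemic, Lam and Nguyen obtain sufficient conditions for survival from a monotone comparison process, at a cost paid on every edge [11]. We know of no rigorous result on how the dynamic range of the excitable tree scales with its size.

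Here we obtain such results from two observations. First, a branchlet that blocks a wave has recently fired, and could have relayed the wave by firing a little longer. Collisions therefore cost only one constant factor over a path of any length. Second, a self-sustained arbor can imitate a synaptic input using its own activity, so weak stimuli are hidden in its fluctuations. Reflections on one side of the transition and fluctuations on the other lead to the same limiting sensitivity, $N^{-1/2}$.

## Results

**Model.** We use the homogeneous model of Ref. [5], writing $\lambda,\delta,\gamma$ for its $p_\lambda,p_\delta,p_\gamma$, and $\varepsilon=1-\delta$. The proximal site, or root $o$, has $k+1$ daughters. Every other site of depth less than $G$ has $k\ge2$ daughters, so $N\asymp k^G$. A site is quiescent (0), active (1) or refractory (2).

At each time every site tosses independent coins: a *continuation* coin (on with probability $\varepsilon$), a *recovery* coin ($\gamma$), an *input* coin ($p_h=1-e^{-h}$), and one *arrow* toward each neighbor ($\lambda$). An active site *emits* along the arrows that are on. Sites are updated in parallel:

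- An active site stays active if its continuation coin is on, and otherwise becomes refractory.
- A refractory site becomes quiescent if its recovery coin is on.
- A quiescent site becomes active if its input coin is on or a neighbor emits to it.

Throughout, $0<\lambda<1$ and $0<\delta,\gamma\le1$ are fixed as $G\to\infty$. Unless stated otherwise, initial states are independent and uniform. Positive constants $c,C$ may depend on the fixed parameters, but not on $G$, $h$, time or the configuration.

The response function is
$$F(h)=\frac1T\sum_{t=1}^T P_h\big(s_o(t)=1\big),\qquad T/G\to\infty,\quad \log T=o(G).$$
For a cutoff $0<\chi<1/2$, the dynamic range is
$$\Delta_\chi=10\log_{10}\frac{h_{1-\chi}}{h_\chi},\qquad h_u=\inf\{h:F(h)\ge F(0)+u[F(\infty)-F(0)]\}.$$
The customary choice is $\chi=0.1$.

**Phase diagram without external input.** Define
$$p=\frac{\lambda}{1-\varepsilon(1-\lambda)},\qquad \sigma=\frac{\gamma\varepsilon}{(1+\varepsilon)[1-(1-\gamma)\varepsilon]},\qquad \psi=\sqrt{\sigma(k-1+\sigma)},$$
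$$p_*=\frac1{\sqrt k+\psi+\varepsilon^2\sigma}.$$
Here $p$ is the probability that a spike emits at least once to a given neighbor. The returning probability of Ref. [5] equals $\lambda\sigma p$.

**Theorem 1.** *Let $\delta<1$ and $h=0$.*

*(a) If $p<p_*$, then from any initial configuration the probability that some site is active at time $t$ is at most $CN^{3/2}e^{-ct}$.*

*(b) If $p>k^{-1/2}$ and $\eta>0$, then activity lasts until time $\exp(N^{1-\eta})$ with probability tending to one. For large $G$, the root is active with probability at least $c$ at each time until then.*

We call these regimes *silent* and *self-sustained*. The gap between them has width $O(\sqrt\varepsilon)$, and both of its ends converge to $\lambda=k^{-1/2}$ as $\delta\uparrow1$. For example, with $k=2$, $\gamma=1/2$ and $\delta=0.99$, the arbor is silent for $\lambda\le0.671$ and self-sustained for $\lambda\ge0.706$. The limit is singular, because at $\delta=1$ no coupling sustains activity.

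**Neuronal response to external input.** For $\delta<1$ and $p<p_*$, let $a=p/(1-\varepsilon^2\sigma p)$, and let $b$ be the unique solution in $(a,k^{-1/2})$ of
$$(1-a/b)(1-kab)=a^2\psi^2. \tag{1}$$

**Theorem 2.** *Let $\delta<1$ and let $G$ be large.*

*(a) If $p<p_*$ and $b<b_1\le k^{-1/2}$, then $F(h)\le ChG\max(1,kb_1)^G+CG/T$.*

*(b) If $1/k<q<p$, then $F(h)\ge c$ for all $h\ge(kq)^{-G}$, where $c$ depends on $q$.*

*(c) If $p>k^{-1/2}$, then every function $f$ of the root trajectory up to time $T$, with values in $[0,1]$, satisfies*
$$|E_hf-E_{h'}f|\le|h-h'|\sqrt{NT}\,e^{C(\log G)^2}.$$

Part (c) applies to every readout of the root's spike train, including those that use spike timing.

To state the main result, define the dynamic-range exponents
$$\mathcal D_-=\lim_{\chi\downarrow0}\liminf_{G\to\infty}\frac{\Delta_\chi}{10\log_{10}N},\qquad \mathcal D_+=\lim_{\chi\downarrow0}\limsup_{G\to\infty}\frac{\Delta_\chi}{10\log_{10}N}.$$
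Since $\Delta_\chi$ is nonincreasing in $\chi$, an upper bound on $\mathcal D_+$ applies to every cutoff. Write $\log_k^+u=\max(0,\log_ku)$.

**Theorem 3.**

*(a) If $\delta<1$ and $p<p_*$, then $\log_k^+(kp)\le\mathcal D_-\le\mathcal D_+\le\log_k^+(kb)<1/2$.*

*(b) If $\delta<1$ and $p>k^{-1/2}$, then $\mathcal D_+\le1/2$.*

*(c) If $\delta=1$, then $\mathcal D_-=\mathcal D_+=\log_k^+(k\lambda)$ for every $0<\lambda<1$.*

For fixed $\lambda<k^{-1/2}$, part (a) applies when $\delta$ is near one, and $p,b\to\lambda$ as $\delta\uparrow1$. For $\lambda\ge k^{-1/2}$, part (b) applies to every $\delta<1$, because $p>\lambda$. Every coupling is thus covered in the limit.

**Corollary (square-root law).**
$$\lim_{\delta\uparrow1}\mathcal D_\pm=\log_k^+(k\lambda)\quad\text{if }\lambda<k^{-1/2},\qquad\quad \mathcal D_+\le\tfrac12\quad\text{if }\lambda\ge k^{-1/2},\ \delta<1.$$
*Hence $\sup_\lambda\limsup_{\delta\uparrow1}\mathcal D_+=1/2$, and this supremum is approached as $\lambda$ increases to the limiting critical coupling $k^{-1/2}$.*

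## Discussion

For large trees with nearly stereotyped spikes, the Corollary confirms the central proposal of Ref. [5]. No coupling does better, to leading order, than one just below the transition. The optimum is $5\log_{10}N$ decibels, or about $1.5$ dB per layer of a binary tree.

The results also change the interpretation of that optimum in three ways.

First, amplification and persistence have different thresholds. Inputs are amplified toward the root once $kp>1$. Persistence relies on round trips, whose expected number grows by a factor of about $kp^2$ per layer. Throughout $1/k<p<p_*$ the arbor is silent, yet its small-cutoff dynamic range grows linearly with $G$. This accounts for the growth with size found numerically [3,4].

Second, the response at the onset of activity need not be a Stevens law. Take the values $k=2$, $\gamma=1/2$ of Ref. [5], with $1/2\le\delta<1$. Then $\sigma\le2/9$, so
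$$1/p_*\le\sqrt2+\sqrt{22}/9+1/18<2.$$
Wherever the onset lies, it therefore has $kp>1$. By Theorem 2(b), $\liminf_GF(h)\ge c$ for every $h>0$. No bound $F(h)\le Ch^m$ with $m>0$ can hold there uniformly in $G$. This suggests that the exponent $m\simeq0.11$, measured for a layer-dependent variant at $G=10$ [5], is a finite-size slope.

Third, variable spike duration limits large arbors, although it helps the small ones simulated in Ref. [5]. For $\lambda>k^{-1/2}$, stereotyped spikes give an exponent above $1/2$, tending to one as $\lambda\uparrow1$. Any fixed variability reduces it to at most $1/2$. The noise bound responsible is in the spirit of the Berg–Purcell limit [12] and of fluctuation–response inequalities [13]. The importance of finite observation time near criticality is also emphasized in Ref. [14].

Several questions remain open. For fixed $\delta<1$, we do not determine the behavior in the gap $p_*\le p\le k^{-1/2}$. We show that self-sustained arbors cannot beat the exponent $1/2$, but not that they are strictly worse. Our lower bounds on dynamic range need small cutoffs, and we have not shown that $\chi=0.1$ is small enough. Layer-dependent spike durations are not treated.

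## Methods

**Returning activity and extinction.** We prove Theorems 1(a) and 2(a). A *spike* is a maximal interval of activity of one site. If it was triggered by an emission, its *parent* is the emitting spike, with ties broken by a fixed rule. Other spikes are *primary*: they are present initially or caused by input.

Let $\tau,\tau'$ be independent geometric durations on $\{1,2,\dots\}$ with parameters $\delta,\gamma$. Direct summation gives $E\varepsilon^{\tau+\tau'-1}=\sigma$.

A spike at $x$ has a child at a given neighbor with probability at most $p$. To have another child there, it must outlast that neighbor's cycle, which has probability $E\varepsilon^{\tau+\tau'+1}=\varepsilon^2\sigma$. Since durations are memoryless, the expected number of its children at that neighbor is at most $p/(1-\varepsilon^2\sigma p)=a$.

The site of its parent was active one step before the spike began. The spike is still in progress when that site next becomes quiescent with probability $E\varepsilon^{\tau+\tau'-1}=\sigma$. Toward that site, the bound therefore improves to $\sigma a$. Both bounds hold conditionally on the history that determines the spike's birth and ancestry. This history need not reveal the continuation coins of the last step.

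The condition $p<p_*$ says that $1-\sqrt k\,a>a\psi$. The left side of Eq. (1) increases from $0$ to $(1-\sqrt k\,a)^2$ as $b$ goes from $a$ to $k^{-1/2}$, so $b$ is well defined. For $b<b_1\le k^{-1/2}$, take $\rho$ slightly larger than $\sigma a/(1-kab_1)$. This ratio is less than $\sigma/\psi<1$, and we obtain
$$\rho<1,\qquad a/b_1+(k-1+\sigma)a\rho<1,\qquad \sigma a/\rho+kab_1<1. \tag{2}$$
These inequalities also imply $(k+\sigma)a\rho<1$, which is needed at the root.

Give a spike at depth $j$ the weight $b_1^j$ if its parent is at a daughter, and $\rho b_1^{j-1}$ if its parent is at the mother. Give it weight $Ab_1^j$ if it is primary, with $A$ a large constant. By Eq. (2), the expected total weight of the children of any spike is at most a fixed fraction, less than one, of its own weight.

Sum over generations. The spikes descending from inputs before time $T$ have expected total weight at most
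$$ChT\sum_xb_1^{\,d(o,x)}\le ChTG\max(1,kb_1)^G.$$
Root spikes have weight at least one and mean duration $1/\delta$. This gives the first term in Theorem 2(a).

For descendants of initial spikes, take $b_1=k^{-1/2}$ and multiply each weight by $z^{\text{birth time}}$, where $z>1$. Children at a given neighbor are born at distinct times. The offspring bounds therefore increase by at most $E\sum_{s=1}^\tau(z^s-1)$, which vanishes as $z\downarrow1$. For $z$ near one the contraction persists, and the expected total weight is at most $CN$.

The original weights are at least $cN^{-1/2}$. Hence the expected sum of $z^{\text{end time}}$ over these spikes is at most $CN^{3/2}$. Markov's inequality gives Theorem 1(a), and with it the term $CG/T$. ∎

**Driven branches.** The *branch* of $x$ consists of its *top* $x$ and all descendants of $x$. For the root we omit one daughter and regard it as the mother. Every branch is then a complete $k$-ary tree.

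Fix all coins and initial states outside a branch. Whether the mother emits to $x$ at time $t$ is then a function of the emissions from $x$ to the mother before $t$. Call any such rule a *drive*. Our estimates will hold for every drive, every $h$ and every configuration satisfying the stated conditions. They can therefore be restarted at stopping times.

The next lemma replaces independence of disjoint branches. Its proof is the standard one for parallel repetition of interactive proofs [15].

**Lemma 1.** *Consider $n$ disjoint branches of a larger driven branch, with given initial states. Let $A_i$ be an event concerning the $i$th branch over a finite time, with probability at most $v$ under every drive. Then, for $u>0$,*
$$P\Big(\bigcap_iA_i\Big)\le v^n,\qquad P\Big(\sum_i1_{A_i}\ge(v+u)n\Big)\le e^{-2u^2n}.$$

*Proof.* Fix everything outside the $n$ branches. The *record* of a branch at time $s$ lists the earlier emissions in both directions between its top and its mother. Let $V_i(s)$ be the largest conditional probability of $A_i$, given the $i$th record, over all future drives.

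Given all the records, the branches are independent, since each record constrains only the coins of its own branch. The emissions they receive at time $s$ are also determined. Hence $\prod_iV_i(s)$ is a supermartingale. It starts at no more than $v^n$ and ends at the conditional probability of $\bigcap_iA_i$.

The same bound holds for every subfamily. Thus $E\prod_i(1+y1_{A_i})\le(1+yv)^n$ for $y\ge0$, and the usual proof of Hoeffding's inequality gives the second claim. ∎

**Relaying a blocked wave.** Let $\delta<1$. We use a local modification of the coins, in the spirit of Ref. [16]. Fix an integer $R\ge2$ and $0<\kappa<\min(\varepsilon,1-\lambda,1/2)$. Generate the coins from independent variables as follows:

- A continuation coin is on if a *base* coin of probability $\varepsilon'=(\varepsilon-\kappa)/(1-\kappa)$ is on, or if a *hold mark* of probability $\kappa$ is present.
- An arrow is on if a base coin of probability $\lambda'=\lambda/(1-\kappa)$ is on and a *mute mark* of probability $\kappa$ is absent.

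A *leg* is a self-avoiding path $x_0,\dots,x_n$ with times $0\le t_0<\dots<t_n$. We require $t_1-t_0=R+1$, and $t_{i+1}-t_i\le R$ for $i\ge1$. The leg is *open* if, for each $i<n$:

1. at times $t_i,\dots,t_{i+1}-2$, the base continuation coin of $x_i$ is on and its base arrow to $x_{i+1}$ is off;
2. its arrow to $x_{i+1}$ is on at time $t_{i+1}-1$;
3. the recovery coin of $x_{i+1}$ is on at some time in $[t_{i+1}-1-R,\,t_{i+1}-2]$.

A leg may also start from an input. In that case there is no site $x_0$, and conditions 1 and 2 for $i=0$ are replaced by an input at $(x_1,t_1-1)$. A *route* is one leg, or two legs with the second starting where and when the first ends. It is open if its legs are. Adding marks never opens a route.

**Lemma 2.** *In a driven branch, consider a family of routes ending at the top at time $t$. Suppose each starts from an input, or from an active site at time zero. Then*
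$$P(\text{the top is active at time }t)\ge c\,P(\text{some route in the family is open}),$$
*where $c$ depends only on $k$, $R$ and $\kappa$.*

*Proof.* Order the routes and take the first open one. We treat its legs in turn.

Let $i\ge1$ be the last index on the current leg for which $x_i$ is not quiescent at time $t_i-1$. If there is none, the wave follows the leg and we change nothing. Otherwise, condition 3 shows that $x_i$ has a last active time $v\in[t_i-1-R,\,t_i-1]$. It is refractory during $(v,t_i-1]$. Add hold marks at $x_i$ during $[v,t_i-1]$, and mute all its arrows during $(v,t_i-1]$.

No emission before time $t_i$ changes, and $x_i$ is now active at time $t_i$. Suppose inductively that $x_l$, with $i\le l<n$, is active at $t_l$ and that its earlier emissions are unchanged. By condition 1, its emissions to $x_{l+1}$ are unchanged through time $t_{l+1}-2$. There are no loops, so everything beyond that edge is unchanged through time $t_{l+1}-1$. This includes the drive, if it acts on that side.

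In particular, $x_{l+1}$ is still quiescent at $t_{l+1}-1$, and conditions 1 and 2 make it active at $t_{l+1}$. Thus $x_n$ is active at $t_n$.

All added marks lie in $[t_0,t_i-1]$. They do not affect earlier states or any arrow required by the route, so it remains the first open route. Moreover, $i$ is still the last index with $x_i$ nonquiescent at $t_i-1$.

The modified coins therefore identify $J=(k+2)(R+1)$ mark variables that include all those changed. The preimages of any outcome have total probability at most $\kappa^{-J}$ times its own. Applying this once for each leg proves the lemma with $c=\kappa^{-2J}$ inverted, that is, $c=\kappa^{2J}$. ∎

Put $w=\varepsilon'(1-\lambda')$ and $\theta=1-(1-\gamma)^R$. A step of duration $j+1$ is open with probability $\theta\lambda w^j$. Summing over the allowed durations gives, for every step after the first of a leg,
$$\bar q=\theta\lambda\sum_{j=0}^{R-1}w^j.$$
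This tends to $p$ as $R\to\infty$ and $\kappa\to0$. Given a path and its starting time, at most one timing is open.

We shall repeatedly use the following form of the second-moment method. If $Z$ counts the events $A_i$ that occur, then
$$P(Z>0)\ge EZ\big/\max_iE(Z\mid A_i). \tag{3}$$

*Proof of Theorem 2(b).* Choose $R,\kappa$ with $\bar q\ge q$, and let $t\ge R(G+2)$. In the branch of the root, let $Z$ count the open legs from an input at a leaf to $(o,t)$. Its mean is $\mu=p_h\theta(k\bar q)^G$.

Condition on one such leg being open. Another leg that joins its spatial path at depth $\ell$ must arrive there during $[t-R\ell,t]$. Its input and its coins below the junction are independent of the conditioning. Dropping its other requirements, and noting that there are at most $k^{G-\ell}$ possible leaves, bounds the conditional mean of $Z$ by
$$1+Cp_h\sum_{\ell=0}^G(\ell+1)(k\bar q)^{G-\ell}\le1+C\mu.$$
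The term $\ell=G$ counts inputs at the same leaf at other times. Equation (3) and Lemma 2 now give $P(s_o(t)=1)\ge c\mu/(1+C\mu)$. This is bounded below when $h\ge(kq)^{-G}$, and we average over $t$. ∎

**Self-sustained activity.** Assume $\delta<1$ and $kp^2>1$. For a nondecreasing function $H$, let $\mathsf K(H)$ be the following statement:

> There is $c>0$ such that, in every driven branch of height $g$ whose top is initially active, the top is active at each given time $t\le H(g)$ with probability at least $c$.

We first prove this for $H(g)=g$, in analogy with an estimate of Salzano and Schonmann [8]. We then enlarge $H$ by a multiscale scheme modeled on Refs. [9,10], with Lemma 1 in place of monotonicity.

**Lemma 3.** *$\mathsf K(H)$ holds for $H(g)=g$.*

*Proof.* For bounded $t$, the top can simply stay active. For large $t$, choose $R,\kappa$ with $k\bar q^2>1$.

Normalized by $\bar q$, the step probabilities define a distribution on $\{1,\dots,R\}$ with full support and some mean $m$. The local limit theorem [17] gives two bounds for a sum of $n$ independent such variables. It takes any given value with probability at most $C/\sqrt n$. For large $n$, it takes each integer value within a bounded distance of $nm$ with probability at least $c/\sqrt n$.

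Let $n\le g$ be the integer nearest $t/(2m)$. For $y$ at distance $n$ below the top, let $A_y$ be the event that an open route leaves the top at time zero, descends to $y$, and returns at time $t$. The two legs use coins at disjoint times. The number $Z$ of events $A_y$ that occur therefore satisfies
$$EZ\asymp(k\bar q^2)^n/\sqrt n.$$

Suppose the paths to $y$ and $y'$ separate at depth $\ell<n$. Condition on all coins except those on the part of the path to $y'$ strictly below the junction. This determines $A_y$ and the time at which the route to $y'$ enters that part. For $A_{y'}$ to occur, the next $2(n-\ell)-1$ steps must be open and must end during $[t-R\ell,t]$. Hence
$$E(Z\mid A_y)\le1+C\sum_{\ell<n}\frac{(\ell+1)(k\bar q^2)^{n-\ell}}{\sqrt{n-\ell}}\le C\,EZ.$$
Apply Eq. (3) and Lemma 2. ∎

We also need a crude way of spreading activity:

$(\ast)$ *If a site is active at time $s$, a given neighbor is active at time $s+2$ with probability at least $\gamma\lambda\varepsilon^2$, whatever its state at $s$.*

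Indeed, an active neighbor can continue twice. A quiescent one can be excited and then continue. A refractory one can recover and then be excited.

Fix an integer $B\ge2k(\gamma\lambda\varepsilon^2)^{-2}$. Suppose $\mathsf K(H)$ holds with constant $c_0\le1/3$. Let $\Lambda_j$ be the set of sites at distance $j$ below the top. Call the branch *$j$-dense* if at least $c_0k^j/2$ of these sites are active.

**Lemma 4.** *There are $j_0,c_1>0$ with the following property. Suppose $j_0\le j<g$ and $2B^j\le H(g-j-1)$, and let a driven branch of height $g$ be $j$-dense at time zero. With probability at least $1-e^{-c_1k^j}$:*

*(i) $\Lambda_j$ contains an active site at every time in $[0,B^j]$;*

*(ii) the top is active at some time in $[0,B^j]$;*

*(iii) at time $B^j$ the branch is both $j$-dense and $(j+1)$-dense.*

*Proof.* Apply $\mathsf K(H)$ and Lemma 1 to the branches of the initially active sites of $\Lambda_j$. This shows that (i) fails with probability at most $(B^j+1)(1-c_0)^{c_0k^j/2}$.

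Let $y$ be the top or a site of $\Lambda_j\cup\Lambda_{j+1}$, and divide time into blocks of length $4j+2$. By $(\ast)$, if a block begins with an active site in $\Lambda_j$, then $y$ is active during that block with conditional probability at least $(\gamma\lambda\varepsilon^2)^{2j+1}$. By the choice of $B$, the probability that (i) holds but $y$ is never active in $[0,B^j]$ is at most $e^{-k^j}$ for large $j$. A union bound over $y$ shows that all these sites are active at some time, except with probability $e^{-ck^j}$. This gives (ii).

Finally, let $i\in\{j,j+1\}$ and $y\in\Lambda_i$. Consider the event that $y$ is active at some time in $[0,B^j]$ but not at time $B^j$. By $\mathsf K(H)$ at its first active time, this has probability at most $1-c_0$ under every drive. By Lemma 1, fewer than $(1-c_0/2)k^i$ of these events occur, except with probability $e^{-c_0^2k^i/2}$. This gives (iii). ∎

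Let $M=M(g)$ be the largest $j<g$ with $2B^j\le H(g-j-1)$, and suppose $M(g)\to\infty$. We claim that
$$\mathsf K(H)\ \Longrightarrow\ \mathsf K(H'),\qquad H'(g)=\exp\big(c_1k^{M(g)}/2\big). \tag{4}$$
Any finite set of heights is handled by keeping the top active, so let $g$ be large.

Choose $j_1\ge j_0$ with $\sum_{j\ge j_1}e^{-c_1k^j}\le1/4$. Starting from an active top, the moves in $(\ast)$ make the branch $j_1$-dense at time $2j_1$ with probability at least some $c_2>0$. Apply Lemma 4 for $j=j_1,\dots,M-1$, and then repeatedly for $j=M$ until time $H'(g)$.

With probability at least $c_2/2$, all these steps succeed. The top is then active at least once in $[t-2B^M,t]$, for every $t\le H'(g)$. Since $2B^M\le H(g)$, applying $\mathsf K(H)$ at the first such time proves Eq. (4).

Start from Lemma 3, where $M(g)\ge c\log g$. For large $g$ and some $\alpha>0$, one application of Eq. (4) gives $H(g)\ge\exp(g^\alpha)$. A second gives $H(g)\ge\exp(\exp(cg^\alpha))$. For this last function, Lemma 4 applies to every $j_0\le j\le g-\sqrt g$ when $g$ is large. A third application gives $H(g)\ge\exp(ck^{g-\sqrt g})$.

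The random initial configuration is $j$-dense except with probability $e^{-ck^j}$. Repeating Lemma 4 therefore yields, for large $g$ and every $h$,
$$P(\Lambda_j\text{ has no active site at some time}\le t)\le(t+2)e^{-ck^j},\qquad j_0\le j\le g-\sqrt g. \tag{5}$$
Taking $g=G$ and $j=\lfloor G-\sqrt G\rfloor$ proves the survival claim of Theorem 1(b). The claim about the root follows from the last horizon $H$, since the root is initially active with probability $1/3$. ∎

**Imitating an external input.** We prove Theorem 2(c). Let $\omega$ denote all coins and initial states, and let $\omega^{x,t}$ be $\omega$ with the input at $(x,t)$ turned on. Since $dp_h/dh=1-p_h$, the Margulis–Russo formula reads
$$\frac d{dh}E_hf=\sum_x\sum_{t=0}^{T-1}E_h\big[f(\omega^{x,t})-f(\omega)\big]. \tag{6}$$

Put $r=\lceil2\log_kG\rceil$. Apply Eq. (5) with $j=r$ to the branch of $x$, or to that of its ancestor of height $2r$ if $x$ is lower. At any given time up to $T$, there is then an active site within distance $3r$ of $x$, except with probability $N^{-2}$.

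Sites within distance $3r$ of the root contribute at most $Ck^{3r}T$ to Eq. (6). Fix any other site $x$, and first let $t\ge6r$. Set $s=t-6r$. Suppose an active site lies within distance $3r$ of $x$ at time $s$. Choose the nearest one by a fixed rule, and let $S=(y_0,\dots,y_d=x)$ be the path from it to $x$. This path avoids the root.

Let $\xi^+$ be the trajectory generated by $\omega^{x,t}$. We reproduce $\xi^+$ outside $S$ without adding an input. We change only the continuation, recovery and outgoing arrow coins of $S$ during $[s,t+2]$, as follows.

1. Keep $y_0$ active from time $s$ through $t+1$.
2. For $i\ge1$, let $y_i$ follow $\xi^+$ until time $s+2i-2$. Use the appropriate move from $(\ast)$ to make it active by time $s+2i\le t$, and keep it active through $t+1$.
3. At times $(t+2,t+3)$, give each $y_i$ the states $(1,1)$, $(1,2)$ or $(2,0)$, according as its state in $\xi^+$ at time $t+3$ is $1$, $2$ or $0$.

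Under this schedule, a site of $S$ is active whenever it is active in $\xi^+$. We can therefore set its arrows so that it makes exactly the emissions it makes in $\xi^+$, together with those required in step 2. The additional emissions stay inside $S$.

Consequently, the new trajectory agrees with $\xi^+$ outside $S$ at all times, and everywhere from time $t+3$ on. Calling the modification $\Phi$, we have $f(\Phi\omega)=f(\omega^{x,t})$. If $t<6r$, we instead take $S=\{x\}$, change the initial state of $x$ to active, and proceed in the same way from time zero.

Let $\mathcal F_s$ be generated by the initial states and the coins before time $s$, and let it be trivial for $s<0$. The map $\Phi$ changes $O(r^2)$ variables, to values whose probabilities are bounded below. Its choices depend only on the states at time $\max(s,0)$ and the coins from then until $t+2$, all within distance $Cr$ of $x$.

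Conditionally on $\mathcal F_s$, the law of $\Phi\omega$ thus has a density $L_{x,t}$ with respect to the law of $\omega$. This density depends on the same local data and satisfies
$$0\le L_{x,t}\le e^{Cr^2},\qquad E(L_{x,t}\mid\mathcal F_{t-6r})=1.$$
When no nearby active site exists, set $L_{x,t}=1$. The corresponding term of Eq. (6) is then $E[f\,(L_{x,t}-1)]$, up to an error of at most $N^{-2}$.

Two variables $L_{x,t}-1$ and $L_{x',t'}-1$, with $t\le t'$, are orthogonal in either of two cases. If $t'-t\ge6r+3$, the first is measurable with respect to $\mathcal F_{t'-6r}$, given which the second has mean zero. If $t'-t<6r+3$ and $d(x,x')>Cr$, they are independent given $\mathcal F_{t-6r}$, because influence travels at most one edge per step. Each variable is therefore correlated with at most $e^{Cr}$ others, and
$$E\Big[\sum_{x,t}(L_{x,t}-1)\Big]^2\le NTe^{Cr^2}.$$
By the Cauchy–Schwarz inequality and $T\le N$, Eq. (6) is at most $\sqrt{NT}e^{Cr^2}$ in absolute value, uniformly in $h$. Integrating over $h$ finishes the proof. ∎

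**Stereotyped spikes.** Let $\delta=1$. The site of a spike's parent is refractory during that spike, so every line of ancestry is self-avoiding and moves at unit speed. For $t>2G$ this gives
$$P(s_x(t)=1)\le p_h\sum_y\lambda^{d(x,y)}. \tag{7}$$
In particular,
$$F(h)\le ChG\max(1,k\lambda)^G+CG/T. \tag{8}$$

Now let $k\lambda>1$, $t\ge5G$ and $h=c_3(k\lambda)^{-G}$, with $c_3$ a small constant. For a leaf $y$, write its path to the root as $x_0,\dots,x_G$, and put $t_i=t-G+i$. Let $A_y$ be the event that $y$ receives an input at time $t_0-1$ and each arrow $x_i\to x_{i+1}$ is on at time $t_i$. Let $U_y$ be the event that every $x_i$ is quiescent at time $t_i-1$. On $A_y\cap U_y$, the root is active at time $t$.

The coins defining $A_y$ cannot affect $x_i$ before time $t_i$, so $A_y$ and $U_y$ are independent. Summing Eq. (7) over the last active time of each $x_i$ gives
$$P(U_y^c)\le(1+1/\gamma)\,p_h\sum_{i=0}^G\sum_{y'}\lambda^{d(x_i,y')}+o(1)\le Cp_h(k\lambda)^G+o(1)\le\tfrac12.$$
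The $o(1)$ term accounts for sites that have been refractory since time $2G+1$.

Let $Z$ count the leaves for which $A_y\cap U_y$ occurs, and let $\mu=\sum_yP(A_y)\asymp c_3$. Then $EZ\ge\mu/2$. Distinct leaves whose paths meet at depth $\ell$ satisfy $P(A_y\cap A_{y'})=p_h^2\lambda^{2G-\ell}$. Hence
$$EZ^2\le\mu+C\mu^2\sum_{\ell\ge0}(k\lambda)^{-\ell}.$$
It follows that $P(Z>0)\ge c$, and so
$$F\big(c_3(k\lambda)^{-G}\big)\ge c. \tag{9}$$

**From response to dynamic range.** We finally prove Theorem 3. A quiescent root is excited with conditional probability between $p_h$ and $\pi_h=1-(1-p_h)(1-\lambda)^{k+1}$. Balancing the expected numbers of transitions between its three states gives
$$\varphi(p_h)-O(1/T)\le F(h)\le\varphi(\pi_h)+O(1/T),\qquad \varphi(u)=\frac u{\delta+u(1+\delta/\gamma)}.$$
The function $\varphi$ is strictly increasing. For large $G$, we conclude that $F(\infty)-F(0)\ge c$ and that $h_{1-\chi}$ is bounded above for each fixed $\chi$. Also $h_{1-\chi}\ge1$ when $\chi$ is small. Thus, for small $\chi$,
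$$\Delta_\chi=10\log_{10}(1/h_\chi)+O(1).$$

By continuity, $F(h_\chi)-F(0)\ge c\chi$. Theorem 2(a), Theorem 2(c) and Eq. (8) therefore bound $h_\chi$ from below in cases (a), (b) and (c), respectively. Letting $b_1\downarrow b$ and using $T=N^{o(1)}$ gives all three upper bounds.

In cases (a) and (c), $F(0)\to0$. In case (a) with $1/k<q<p$, Theorem 2(b) gives $h_\chi\le(kq)^{-G}$ for all sufficiently small $\chi$, and we then let $q\uparrow p$. In case (c) with $k\lambda>1$, Eq. (9) gives $h_\chi\le c_3(k\lambda)^{-G}$ for small $\chi$. When $kp\le1$, the lower bounds only assert that $\Delta_\chi\ge0$. ∎
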